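# Splitting a Dirty Model: A Sharp Threshold for Almost Sure Uniqueness of the Sparse and Low-Rank Parts

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse plus low-rank estimator with a strictly convex loss determines the sum of its two components. We ask whether, for generic data, it also determines the components. For the latent variable Gaussian graphical model on $p$ variables, we prove that for every choice of penalties and almost every sample covariance, a minimizer with $\deg(S)+\operatorname{rank}(L)<p/2$ is the only minimizer. No incoherence condition or planted model is needed. The threshold is sharp up to an additive constant: just above it, uniqueness can fail on an open set of covariances. For every choice of penalties and all large $p$, there are also open sets on which the number of latent variables in a minimizer takes every value from $2$ to a constant fraction of $p$. The uniqueness theorem extends to noisy PCA with arbitrary missing entries. Under its hypothesis, proximal Newton steps converge quadratically in each component.

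## 1 Introduction

Superposition-structured, or "dirty", models are usually fitted for the sake of their individual components. A leading example is the latent variable Gaussian Markov random field (GMRF) estimator of [5]:

$$\min_{L\succeq0,\ S-L\succ0}\ -\log\det(S-L)+\langle\Sigma,S-L\rangle+\lambda_S\|S\|_1+\lambda_L\operatorname{tr}L. \tag{1}$$

Here $S$ describes the conditional dependence of the observed variables, and $\operatorname{rank}L$ counts the hidden ones.

In developing QUIC & DIRTY, Hsieh, Dhillon, Ravikumar, Becker and Olsen [10] point out that such a problem may have several minimizers, because the loss sees only the sum. They prove that the sum is unique, and their convergence rate concerns the sum. This leaves a basic question. *If the data have a continuous distribution, is the split into components unique with probability one?*

For the lasso with a continuously distributed design, the minimizer is almost surely unique [17]. The same holds for semidefinite programs whose data are all generic [1]. In (1), however, the data enter only through $\langle\Sigma,S-L\rangle$. Randomness in $\Sigma$ never distinguishes two splits of the same matrix.

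Our first contribution is a **uniqueness theorem**. Let $\deg(S)$ be the largest number of nonzero entries in a row of $S$. For almost every $\Sigma$, if one minimizer of (1) satisfies

$$\deg(S)+\operatorname{rank}(L)<p/2, \tag{2}$$

then there is no other minimizer. The condition can be read off a single solution.

Our second contribution is a **matching construction**. Non-uniqueness occurs on an open set of covariances where all minimizers have $\deg(S)+\operatorname{rank}(L)\le p/2+5$. It also occurs on an open set where $S$ has $O(p)$ nonzero entries and $\operatorname{rank}L\le3$. So the answer to the unrestricted question is no, and the degree in (2) cannot be replaced by the average degree.

Earlier uniqueness guarantees for these estimators come from recovery theorems [4, 5, 6, 11]; see [14] for a recent example. They prove more than uniqueness, but assume a planted pair with suitable incoherence or transversality. The deterministic conditions of [6, 11] require in particular that the *product* of degree and rank be $O(p)$. For nuclear norm problems, [8, 9] give geometric tests for uniqueness in a given instance. Generic identifiability results such as [16] assume that the low-rank factors are generic. That assumption is unavailable here: in Theorem 4, the factors of every minimizer have parallel rows on an open set of data.

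Our starting point is the stratification method of [3, 7], which gives strict complementarity and an active manifold for generic linear perturbations. That method alone does not give uniqueness of the split. We combine it with the curvature of the semidefinite cone and a dimension count.

**Outline of the paper.** Section 2 sets up the model and its optimality conditions. Section 3 derives the consequences of genericity. Section 4 states the uniqueness and convergence theorems. Section 5 applies them and gives the counterexamples. Proofs are in the Appendix.

## 2 Background and Applications

**The model.** Let $\mathcal O\subseteq[p]\times[p]$ be a symmetric set of observed positions. Let $V$ be the space of symmetric matrices supported on $\mathcal O$, let $d=\dim V$, and let $\Pi$ be the orthogonal projection onto $V$. Fix $\lambda_S,\lambda_L>0$ and a strictly convex $C^2$ function $\phi$ on an open convex set $D\subseteq V$. For data $\Sigma\in V$, consider

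$$\min_{S\in V,\ L\succeq0}\ \phi(\Theta)+\langle\Sigma,\Theta\rangle+\lambda_S\|S\|_1+\lambda_L\operatorname{tr}L,\qquad \Theta:=S-\Pi L\in D. \tag{3}$$

**Applications.**

- *Latent variable GMRF.* Problem (1) is the case $\mathcal O=[p]\times[p]$ and $\phi=-\log\det$.

- *Noisy PCA with missing entries.* Let $Y\in\mathbb R^{n_1\times n_2}$ be observed on a set $O$, and consider
$$\min_{A,B}\ \tfrac12\|P_O(Y-A-B)\|_F^2+\lambda_S\|A\|_1+\lambda_L\|B\|_*, \tag{4}$$
where $P_O$ keeps the observed entries and $A$ is supported on $O$. Write $\widetilde A=\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$. The least trace of a matrix $L\succeq0$ with upper right block $-B$ is $2\|B\|_*$, and it is attained with $\operatorname{rank}L=\operatorname{rank}B$. Thus (4) is equivalent to (3) with $p=n_1+n_2$, $S=\widetilde A$, $\phi=\frac12\|\cdot\|_F^2$ and $\Sigma=-\widetilde{P_OY}$.

**Certificates.** Define

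$$\mathcal Z=\{Z\in V:\ |Z_{ij}|\le\lambda_S\ \text{for all } i,j,\ \ \lambda_LI+Z\succeq0\}.$$

For $Z\in\mathcal Z$ we write $C=\lambda_LI+Z$ and $r=\dim\ker C$. The columns of $K\in\mathbb R^{p\times r}$ are an orthonormal basis of $\ker C$, and $C^+$ is the pseudoinverse of $C$.

A position in $\mathcal O$ is *tight* if $|Z_{ij}|=\lambda_S$, and *slack* otherwise. At the optimum of (1), these are the free and fixed entries of [10]. Define the cones

$$\mathcal K_S(Z)=\{S\in V:\ Z_{ij}S_{ij}=\lambda_S|S_{ij}|\ \text{for all } i,j\},\qquad \mathcal K_L(Z)=\{L\succeq0:\ CL=0\}.$$

The first-order conditions say that a feasible pair $(S,L)$ minimizes (3) if and only if

$$Z:=-\nabla\phi(\Theta)-\Sigma\in\mathcal Z,\qquad S\in\mathcal K_S(Z),\qquad L\in\mathcal K_L(Z). \tag{5}$$

By strict convexity all minimizers share $\Theta$, as in [10, Lemma 2]. They therefore share $Z$, which we call the *certificate*.

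## 3 Our framework

### 3.1 Generic Certificates

**Definition 1.** A *stress* at $Z$ is a symmetric $p\times p$ matrix $\Omega$ such that $C\Omega=0$ and $\Omega_{ij}=0$ at every slack position.

The term comes from rigidity theory; see [12] for its relation to degeneracy in semidefinite programming. If $(S,L)$ and $(S',L')$ are minimizers, then $\Pi(L-L')=S-S'$, so $L-L'$ is a stress. Hence the minimizer is unique whenever the only stress is zero.

Let $N(Z)=\mathcal K_S(Z)-\Pi\,\mathcal K_L(Z)$. Its orthogonal complement in $V$ is

$$T(Z)=\{E\in V:\ E_{ij}=0\text{ at tight positions},\ K^TEK=0\}.$$

**Proposition 1.** *There is a Lebesgue-null subset of $V$ such that, for every $\Sigma$ outside it for which (3) has a minimizer, the following hold.*

*(a) Some minimizer has $\operatorname{supp}S$ equal to the tight set and $\operatorname{rank}L=r$.*

*(b) Let $(S,L)$ be any minimizer. If $E\in V$ vanishes on $\operatorname{supp}S$ and $LEK=0$, then $E\in T(Z)$.*

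*(c) Every stress $\Omega$ and every $E\in T(Z)$ satisfy $\operatorname{tr}(\Omega EC^+E)=0$.*

The proof is in Appendix 6.1. We call such $\Sigma$ *generic*. The expression in (c) is the curvature term of the semidefinite cone [15].

### 3.2 Common Zeros

Let $\ell_i=K^Te_i\in\mathbb R^r$. Given a minimizer $(S,L)$ and indices $j,k$, possibly equal, define the set of common observed zeros

$$I_{jk}=\{i:\ (i,j),(i,k)\in\mathcal O,\ \ S_{ij}=S_{ik}=0\}.$$

If the vectors $\ell_i$ were in general position, enough slack entries in each row would force every stress to vanish. The next proposition shows that a *failure* of general position also forces entries of a stress to vanish.

**Proposition 2.** *Let $\Sigma$ be generic and let $(S,L)$ be a minimizer. If the family $(\ell_i)_{i\in I_{jk}}$ is linearly dependent, then $\Omega_{jk}=0$ for every stress $\Omega$.*

The proof is in Appendix 6.2. By Proposition 1(a), $r$ is the largest rank of $L$ among minimizers. We obtain an entrywise guarantee.

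**Corollary 1.** *Let $\Sigma$ be generic, and let $r$ be the largest rank of $L$ among minimizers. If $|I_{jk}|>r$ for some minimizer, then all minimizers have the same $S_{jk}$ and the same $L_{jk}$.*

## 4 Uniqueness and Convergence

Corollary 1 involves the ranks of all minimizers. The main theorem needs information about only one. Call $J\subseteq[p]$ a *cover* if every position in $\mathcal O$ has at least one index in $J$.

**Theorem 1.** *Let $\Sigma$ be generic and let $J$ be a cover. Suppose a minimizer $(S,L)$ of (3) satisfies*

$$|I_{jk}|>2\operatorname{rank}L\qquad\text{for all } j,k\in J.$$

*Then the only stress is zero, and $(S,L)$ is the unique minimizer. Moreover, $\operatorname{supp}S$ is the tight set and $\operatorname{rank}L=\dim\ker C$.*

The proof is in Appendix 6.3. The last assertion is strict complementarity, which is an assumption in the local analysis of [10].

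Now consider the exact proximal Newton step [10, eq. (8)], with unit step size and no subspace restriction. Given $\Theta_t=S_t-\Pi L_t$, replace $\phi$ in (3) by its second-order Taylor polynomial at $\Theta_t$, defined on all of $V$. Let $(S_{t+1},L_{t+1})$ be any minimizer of the resulting problem.

**Theorem 2.** *Suppose $\Sigma$ and $(S^\star,L^\star)$ satisfy the hypotheses of Theorem 1, and $\nabla^2\phi$ is positive definite and Lipschitz near $\Theta^\star$. There are $c,\varepsilon>0$ such that $\|\Theta_t-\Theta^\star\|_F\le\varepsilon$ implies*

$$\|S_{t+1}-S^\star\|_F+\|L_{t+1}-L^\star\|_F\le c\,\|\Theta_t-\Theta^\star\|_F^2,$$

*together with $\operatorname{supp}S_{t+1}=\operatorname{supp}S^\star$ and $\operatorname{rank}L_{t+1}=\operatorname{rank}L^\star$.*

The proof is in Appendix 6.4.

## 5 Applications

### 5.1 GMRF with Latent Variables

Take $J=[p]$. Since $|I_{jk}|\ge p-2\deg(S)$, Theorem 1 gives the result announced in the introduction.

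**Corollary 2.** *Fix $\lambda_S,\lambda_L>0$. For almost every $\Sigma$, a minimizer of (1) with $\deg(S)+\operatorname{rank}(L)<p/2$ is the unique minimizer.*

The corollary holds with probability one for $\Sigma=\frac1n\sum_{i=1}^n x_ix_i^T$ when $n\ge p$ and the samples have a joint density. The penalties may be selected from a fixed countable grid by any data-dependent rule. When $n<p$, the corollary applies after an arbitrarily small perturbation of $\Sigma$ that has a density. We do not know whether it holds for the unperturbed singular sample covariance.

**Sharpness.** Write $\gamma=\lambda_L/\lambda_S$.

**Theorem 3.** *Let $m\ge2$ be even, let $p=4m$, and suppose $(\sqrt2-1)m<\gamma<m-2+\sqrt2$. There is a nonempty open set of $\Sigma\succ0$ on which the minimizers of (1) form a segment of positive length, and all of them satisfy*

$$\deg(S)\le p/2+1,\qquad\operatorname{rank}(L)\le4.$$

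Much larger ambiguities occur for every choice of penalties.

**Theorem 4.** *Let $\gamma>0$, $m=\lfloor\gamma/2\rfloor+2$, $q\ge4$ and $p\ge qm$. There is a nonempty open set of $\Sigma\succ0$ on which the following hold.*

*(a) The solution set of (1) is affinely isomorphic to the set of Gram matrices of the side vectors of closed $q$-gons with prescribed side lengths. It has dimension $q(q-3)/2$.*

*(b) On the solution set, $\operatorname{rank}L$ takes every value in $\{2,\dots,q-1\}$.*

*(c) In every minimizer, $S$ has at most $(2qm+1)p$ nonzero entries.*

The proofs are in Appendices 6.5–6.7. For $n\ge p$ samples from any nondegenerate centered Gaussian, these open sets have positive probability. If the population covariance lies in one of them and the penalties are fixed, that probability tends to one as $n\to\infty$. When $\lambda_L<2\lambda_S$, eight variables suffice.

The words "almost every" cannot be removed from Corollary 2. Take $\Sigma_0$ from Theorem 4 with $q=4$ and $4m$ variables, and append an identity block of any size. By (5), each minimizer $(S,L)$ for $\Sigma_0$ extends to the minimizer $(S\oplus(1+\lambda_S)^{-1}I,\ L\oplus0)$. These minimizers have degree at most $4m$ and rank at most $3$, however large $p$ is.

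### 5.2 Noisy PCA with Missing Entries

In (4), the row indices form a cover.

**Corollary 3.** *Fix the penalties and any observation pattern $O$. For almost every $Y$, a minimizer $(A,B)$ of (4) is unique if, for every two rows (possibly equal), more than $2\operatorname{rank}B$ columns are observed in both rows and have $A=0$ in both.*

With full observations, it suffices that $\deg(A)+\operatorname{rank}(B)<n_2/2$. No condition is placed on the number of outliers in a column. If $\lambda_S>\lambda_L$ then $A=0$ at every minimizer, so the corollary also covers nuclear norm regularized matrix completion.

## 6 Appendix

We use the following standard facts [2, Chapters 2 and 9].

- Sets defined by first-order formulas over the reals are semialgebraic.
- A semialgebraic set is a finite disjoint union of smooth semialgebraic submanifolds.
- A semialgebraic subset of $\mathbb R^d$ has nonempty interior if its dimension is $d$, and is null otherwise.
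- Injective semialgebraic maps preserve dimension.
- If all fibers of a semialgebraic set over a base of dimension $b$ have dimension at most $f$, the set has dimension at most $b+f$. The same holds with "at least" in both places.

### 6.1 Proof of Proposition 1

Partition $\mathcal Z$ into finitely many smooth semialgebraic manifolds, on each of which the tight positions, their signs, and $r$ are constant. Fix one of them, $\mathcal M$.

**Curves in $\mathcal M$.** Let $Z(t)=Z+tE+\frac{t^2}2E_2+o(t^2)$ be a smooth curve in $\mathcal M$, and put $C(t)=\lambda_LI+Z(t)$. Both $E$ and $E_2$ are supported on slack positions. Let the columns of $Q$ be an orthonormal basis of the range of $C$. Since $C(t)$ has constant rank, its Schur complement vanishes for small $t$:

$$K^TC(t)K=K^TC(t)Q\,\big(Q^TC(t)Q\big)^{-1}Q^TC(t)K.$$

The terms of order $t$ and $t^2$ give

$$K^TEK=0,\qquad K^TE_2K=2K^TEC^+EK. \tag{6}$$

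Thus the tangent space of $\mathcal M$ at $Z$ lies in $T(Z)$, and

$$\dim\mathcal M+\dim N(Z)\le d. \tag{7}$$

A stress has the form $\Omega=KWK^T$ and vanishes at slack positions. So (6) gives

$$2\operatorname{tr}(\Omega EC^+E)=\langle\Omega,E_2\rangle=0.$$

If equality holds in (7), every $E\in T(Z)$ is the velocity of such a curve. Hence (c) holds in that case.

**Exceptional sums.** For $(S,L)\in\mathcal K_S(Z)\times\mathcal K_L(Z)$, let

$$U(S,L)=\{E\in V:\ E=0\text{ on }\operatorname{supp}S,\ LEK=0\}.$$

Define $\mathcal B(Z)\subseteq N(Z)$ as follows. If (7) is strict, let $\mathcal B(Z)=N(Z)$. Otherwise, let $\mathcal B(Z)$ consist of the points of $N(Z)$ outside its relative interior, together with all $S-\Pi L$ for which $U(S,L)\ne T(Z)$. We claim that $\mathcal B(Z)$ is empty or satisfies

$$\dim\mathcal B(Z)<d-\dim\mathcal M. \tag{8}$$

Only the points with $U(S,L)\neq T(Z)$ need an argument. Fix a symmetric subset $G$ of the tight set and an integer $\rho\le r$. Consider the map

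$$(S,M)\longmapsto S-\Pi(KMK^T)\in\operatorname{span}N(Z)$$

on the manifold where $\operatorname{supp}S=G$ and $M$ is symmetric of rank $\rho$. The tangent directions at $M$ are the matrices $MA+A^TM$ with $A\in\mathbb R^{r\times r}$. So $E\in V$ is orthogonal to the image of the differential exactly when $E=0$ on $G$ and $MK^TEK=0$. With $L=KMK^T$, this says $E\in U(S,L)$.

Therefore $U(S,L)\ne T(Z)$ means that $(S,M)$ is a critical point. By Sard's theorem the critical values are null in $\operatorname{span}N(Z)$. They form a semialgebraic set, so they have smaller dimension. There are finitely many choices of $(G,\rho)$, which proves (8).

**Exceptional data.** The set $\{(Z,\Theta):Z\in\mathcal M,\ \Theta\in\mathcal B(Z)\}$ is semialgebraic, and by (8) it has dimension less than $d$. The $C^1$ map $(Z,\Theta)\mapsto-\nabla\phi(\Theta)-Z$ sends its part with $\Theta\in D$ to a null set. Exclude the union of these null sets over all $\mathcal M$.

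For any remaining $\Sigma$ with a minimizer, (5) gives $\Theta\in N(Z)\setminus\mathcal B(Z)$. This yields (b) and (c). Also, $\Theta$ lies in the relative interior of $N(Z)$. A linear map carries the relative interior of a convex set onto the relative interior of its image. Hence $\Theta=S-\Pi L$ with $S$ and $L$ in the relative interiors of their cones. This pair is a minimizer by (5), which proves (a). ∎

### 6.2 Proof of Proposition 2

Choose $w\ne0$ supported on $I_{jk}$ with $K^Tw=0$. Then $Lw=0$ and $\Omega w=0$. For $v\in\operatorname{span}(e_j,e_k)$, put

$$E=vw^T+wv^T.$$

By the definition of $I_{jk}$, the matrix $E$ lies in $V$ and vanishes on $\operatorname{supp}S$. Also

$$LEK=(Lv)(w^TK)+(Lw)(v^TK)=0.$$

Proposition 1(b) gives $E\in T(Z)$. Since $\Omega w=0$, Proposition 1(c) becomes

$$0=\operatorname{tr}(\Omega EC^+E)=(v^T\Omega v)\,(w^TC^+w).$$

The vector $w$ is nonzero and orthogonal to $\ker C$, so $w^TC^+w>0$. Thus $v^T\Omega v=0$ on $\operatorname{span}(e_j,e_k)$, and $\Omega_{jk}=0$. ∎

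### 6.3 Proof of Theorem 1

If $r=0$, the only stress is zero. Suppose $r\ge1$, and write $L=KMK^T$ and $\rho=\operatorname{rank}L$.

The vectors $\ell_j$, $j\in J$, span $\mathbb R^r$. Indeed, suppose $x\in\ker C$ vanishes on $J$. Since $J$ is a cover, $x^TZx=0$, and so $0=x^TCx=\lambda_L\|x\|^2$.

We will show that $r\le2\rho$ by estimating the dimension of the space

$$\mathcal A=\{K^TEK:\ E\in V,\ E=0\text{ on }\operatorname{supp}S\}.$$

**Step 1: an upper bound.** Suppose $A=K^TEK\in\mathcal A$ and $MA=0$. Then $LEK=0$, so Proposition 1(b) gives $A=0$. Thus $A\mapsto MA$ is injective on $\mathcal A$. Each of the $r$ columns of $MA$ lies in the range of $M$, so

$$\dim\mathcal A\le\rho r. \tag{9}$$

**Step 2: each index in $J$ contributes many directions.** Put $u=\min(2\rho+1,r)$. For $j\in J$, let

$$Y_j=\{y\in\mathbb R^r:\ \ell_jy^T+y\ell_j^T\in\mathcal A\}.$$

We claim that $\dim Y_j\ge u$.

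Suppose first that $(\ell_i)_{i\in I_{jk}}$ is independent for some $k\in J$. Taking $E=e_je_i^T+e_ie_j^T$ shows that all these vectors lie in $Y_j$. Hence $\dim Y_j\ge2\rho+1$.

Otherwise, Proposition 2 shows that every stress $KWK^T$ satisfies $\ell_k^TW\ell_j=0$ for all $k\in J$, and hence $W\ell_j=0$. Now let $W$ be any symmetric matrix orthogonal to $\mathcal A$. Then $KWK^T$ vanishes on $\mathcal O\setminus\operatorname{supp}S$, which contains all slack positions. It is therefore a stress, and $W\ell_j=0$. It follows that every matrix $\ell_jy^T+y\ell_j^T$ is orthogonal to $\mathcal A^\perp$, so $Y_j=\mathbb R^r$. This proves the claim.

**Step 3: a lower bound.** Choose $j_1,\dots,j_r\in J$ such that the vectors $\ell_{j_t}$ form a basis. For this step, change coordinates in $\mathbb R^r$ so that $\ell_{j_t}=e_t$. This acts on $\mathcal A$ by congruence and preserves its dimension.

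By Step 2, for each $t$ there is a set $B_t\subseteq[r]$ of size $u$ such that $Y_{j_t}$ projects onto $\mathbb R^{B_t}$. For $s\in B_t$, choose $y_{ts}\in Y_{j_t}$ that agrees with $e_s$ on $B_t$, and set

$$A_{ts}=e_ty_{ts}^T+y_{ts}e_t^T\in\mathcal A.$$

The matrices $A_{ts}$ with $s\ge t$ are linearly independent. To see this, take a nontrivial combination with coefficients $c_{ts}$, and choose a nonzero $c_{ts}$ with $t$ largest. The $(t,s)$ entry of the combination is $c_{ts}$ if $s>t$, and $2c_{tt}$ if $s=t$. In either case it is nonzero.

Reversing the order shows that the $A_{ts}$ with $s\le t$ are also independent. One of these two families has at least $ru/2$ members, so

$$\dim\mathcal A\ge ru/2. \tag{10}$$

**Step 4: conclusion.** Inequalities (9) and (10) give $u\le2\rho$, and hence $r\le2\rho$. Every set $I_{jk}$ with $j,k\in J$ therefore has more than $r$ elements. By Proposition 2, every stress $KWK^T$ satisfies $\ell_j^TW\ell_k=0$ for all $j,k\in J$. These vectors span $\mathbb R^r$, so $W=0$.

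Thus the minimizer is unique. The last assertion of the theorem follows from Proposition 1(a). ∎

### 6.4 Proof of Theorem 2

Let $\delta=\|\Theta_t-\Theta^\star\|_F$ and $H_t=\nabla^2\phi(\Theta_t)$, and use the subscript $+$ for the next iterate. The subproblem is coercive, and its minimizers satisfy the three inclusions in (5) with

$$Z_+=-\Sigma-\nabla\phi(\Theta_t)-H_t(\Theta_+-\Theta_t).$$

We first bound the error in the sum by the usual proximal Newton argument [13]. If $Z,Z'\in\mathcal Z$, $S\in\mathcal K_S(Z)$ and $L\in\mathcal K_L(Z)$, then

$$\langle S-\Pi L,Z'\rangle\le\lambda_S\|S\|_1+\lambda_L\operatorname{tr}L=\langle S-\Pi L,Z\rangle. \tag{11}$$

Consequently $\langle\Theta_+-\Theta^\star,Z_+-Z^\star\rangle\ge0$. Taylor's theorem gives

$$Z_+-Z^\star=-H_t(\Theta_+-\Theta^\star)+O(\delta^2).$$

Since $H_t$ is uniformly positive definite near $\Theta^\star$, both $\Theta_+-\Theta^\star$ and $Z_+-Z^\star$ are $O(\delta^2)$. The equality in (11) then shows that $L_+$ is bounded.

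For small $\delta$, positions slack for $Z^\star$ remain slack for $Z_+$. At those positions $S_+=S^\star=0$, so the entries of $L_+-L^\star$ there are $O(\delta^2)$. Also

$$C^\star(L_+-L^\star)=(Z^\star-Z_+)L_+=O(\delta^2).$$

By Theorem 1, the linear map that sends a symmetric $\Omega$ to $C^\star\Omega$ and to the slack entries of $\Omega$ is injective. Hence $L_+-L^\star=O(\delta^2)$. The bound for $S_+=\Theta_++\Pi L_+$ follows.

Finally, $\operatorname{supp}S_+$ lies in the tight set of $Z^\star$, which is $\operatorname{supp}S^\star$. The reverse inclusion holds by continuity. Lower semicontinuity of rank gives

$$r=\operatorname{rank}L^\star\le\operatorname{rank}L_+\le\dim\ker C_+\le r.\qquad∎$$

### 6.5 From certificates to open sets of covariances

The rest of the Appendix concerns (1). Dividing $\Sigma,\lambda_S,\lambda_L$ by $\lambda_S$ multiplies every minimizer by $\lambda_S$. We may therefore assume $\lambda_S=1$ and $\lambda_L=\gamma$.

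Let $\sigma$ be the number of unordered slack pairs. The symmetric matrices annihilated by $C$ form a space of dimension $r(r+1)/2$. Restricting them to the slack positions is a linear map whose kernel is the space of stresses. The space $T(Z)$ is the orthogonal complement of its image among matrices supported on slack positions. Hence

$$\dim T(Z)=\sigma-\frac{r(r+1)}2+\dim\{\text{stresses}\}. \tag{12}$$

**Lemma 1.** *Let $\mathcal M\subseteq\mathcal Z$ be a nonempty semialgebraic set of matrices with unit diagonal, with $\dim T(Z)=\dim\mathcal M$ for all $Z\in\mathcal M$. Let $\mathcal P(Z)$ be a semialgebraic family of nonempty open subsets of the relative interior of $\mathcal K_S(Z)\times\mathcal K_L(Z)$. Assume that each $\mathcal P(Z)$ is preserved by positive scaling and by adding positive multiples of $I$ to $S$. Then there is a nonempty open set of $\Sigma\succ0$, each of which has its certificate $Z$ in $\mathcal M$ and a minimizer in $\mathcal P(Z)$.*

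*Proof.* Fix $Z\in\mathcal M$. Consider the matrices $\Theta=S-L$ with $(S,L)\in\mathcal P(Z)$, $\Theta\succ0$ and $\Theta^{-1}-Z\succ0$. Such matrices exist: add a large multiple of $I$ to $S$, and then scale the pair down. They form an open subset of $\operatorname{span}N(Z)$, because surjective linear maps are open.

The pairs $(Z,\Theta)$ thus form a semialgebraic set of dimension $\dim\mathcal M+\dim N(Z)=d$. Put $\Sigma=\Theta^{-1}-Z$. By (5), the pair $(S,L)$ is a minimizer for this $\Sigma$. Since $\Sigma$ determines the sum and the certificate, the semialgebraic map $(Z,\Theta)\mapsto\Sigma$ is injective. Its image has dimension $d$, and so has nonempty interior. ∎

### 6.6 Proof of Theorem 3

**The certificates.** Let $\mathbf 1\in\mathbb R^m$ be the all-ones vector, and choose $s\in\{\pm1\}^m$ orthogonal to it. Put

$$P=\begin{pmatrix}\mathbf1&0\\0&\mathbf1\end{pmatrix}\in\mathbb R^{2m\times2},\qquad H=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad\nu=\frac{\gamma+1-\sqrt2}{m-1}.$$

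The hypothesis on $\gamma$ says that $\sqrt2-1<\nu<1$.

For a $2\times2$ matrix $Q\succ0$ and $2m\times2m$ matrices $R_1,R_2\succeq0$ of corank $3$, define

$$C=\begin{pmatrix}PQP^T&PHP^T\\PHP^T&PHQ^{-1}HP^T\end{pmatrix}+\begin{pmatrix}R_1&0\\0&R_2\end{pmatrix}. \tag{13}$$

Both summands are positive semidefinite. Our base point is $Q=\sqrt2I$ and

$$R_1=R_2=R:=\nu\left(mI-PP^T-\begin{pmatrix}0&ss^T\\ss^T&0\end{pmatrix}\right).$$

The kernel of $R$ is spanned by the two columns of $P$ and the vector $(s,s)$. Its other eigenvalues lie in $\{\nu m,2\nu m\}$, so $R\succeq0$ has corank $3$.

At the base point $C_{ii}=\gamma+1$. The other entries of the two diagonal blocks are $\sqrt2-\nu$ or $\pm\nu$, and all lie in $(-1,1)$. The entries of the off-diagonal blocks are always $\pm1$.

Let $\mathcal M$ consist of the matrices $Z=C-\gamma I$ with unit diagonal that arise from parameters in a small ball around the base point. Then $\mathcal M\subseteq\mathcal Z$, and the slack positions are the off-diagonal positions inside the two diagonal blocks.

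**The dimension of $\mathcal M$.** Corank $3$ has codimension $6$ among symmetric matrices. The parameters $(Q,R_1,R_2)$ therefore form a manifold of dimension $3+(\sigma+p)-12$.

The map (13) is an immersion at the base point. Indeed, $RP=0$, so every tangent direction satisfies $P^T\dot R_1P=0$. Thus $\dot C=0$ forces $m^2\dot Q=0$, and then $\dot R_1=\dot R_2=0$.

The map from the parameters to $\operatorname{diag}C$ is a submersion at the base point. Indeed, for any diagonal matrix $\Delta$ the direction $\Delta R+R\Delta$ is tangent, and $R$ has positive diagonal.

Fixing the $p$ diagonal entries therefore gives $\dim\mathcal M=\sigma-9$.

**The stresses.** By (13),

$$\ker C=\{(x,y)\in\ker R_1\times\ker R_2:\ QP^Tx+HP^Ty=0\}.$$

Near the base point, $P^T$ maps each $\ker R_i$ onto $\mathbb R^2$. Hence $r=4$. The kernel vectors supported on the first block form a line, spanned by some $a$. Those supported on the second block form a line, spanned by some $b$. The matrix $ab^T+ba^T$ is a nonzero stress.

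Conversely, let $\Omega$ be a stress. Its diagonal block $\Omega^{(i)}$ is a diagonal matrix with $R_i\Omega^{(i)}=0$. Since $R_i$ has no zero column, $\Omega^{(i)}=0$. Each column of $\Omega$ is then a multiple of $a$ or of $b$, and symmetry forces $\Omega$ to be a multiple of $ab^T+ba^T$.

By (12), $\dim T(Z)=\sigma-10+1=\dim\mathcal M$.

**The minimizers.** Apply Lemma 1 with $\mathcal P(Z)$ equal to the whole relative interior. For the resulting data, $(S+t\Omega,L+t\Omega)$ satisfies (5) for all small $|t|$, where $\Omega=ab^T+ba^T$. All minimizers lie on this line. The solution set is compact, because the sum and the value of the penalty are fixed on it. It is therefore a segment of positive length.

Each row has $2m+1$ tight positions and $r=4$. This gives the bounds on degree and rank. ∎

### 6.7 Proof of Theorem 4

**The certificates.** Split $[p]$ into blocks $1,\dots,q$ of size $m$ and a possibly empty block $0$. Let $\mathcal M$ consist of the matrices $Z=C-\gamma I$ with

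$$C=\mathbf1\mathbf1^T+\operatorname{diag}(R_0,R_1,\dots,R_q).$$

Here every $R_a$ has diagonal entries $\gamma$ and off-diagonal entries in $(-2,0)$. We require $R_0$ to be positive definite, and $R_1,\dots,R_q$ to be positive semidefinite and singular.

Then $Z\in\mathcal Z$ has unit diagonal. Its entries between different blocks equal $1$, and its off-diagonal entries within blocks are slack.

The choices of $R_0$ form a nonempty open set in its off-diagonal entries. For $a\ge1$, the condition on $R_a$ is that the nonnegative matrix $\gamma I-R_a$ has Perron root $\gamma$. Constant off-diagonal entries $\gamma/(m-1)<2$ achieve this. The Perron root is continuous and positively homogeneous, so the condition has codimension one. Thus $\dim\mathcal M=\sigma-q$.

**The stresses.** By the Perron–Frobenius theorem, $\ker R_a$ is spanned by a positive vector $x_a$ whose entries sum to one. Extend these vectors by zero, and put $X=[x_1,\dots,x_q]$. Since $C$ is a sum of positive semidefinite matrices,

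$$\ker C=\{Xt:\ \mathbf1^Tt=0\},\qquad r=q-1.$$

The symmetric matrices annihilated by $C$ are the matrices $X\Gamma X^T$ with $\Gamma$ symmetric and $\Gamma\mathbf1=0$. Since $m\ge2$, such a matrix is a stress exactly when $\operatorname{diag}\Gamma=0$.

These $q$ conditions are independent. Indeed, the matrices $(e_a-e_b)(e_a-e_b)^T$ with $a\neq b$ have diagonals $e_a+e_b$, which span $\mathbb R^q$. The stresses therefore have dimension $q(q-1)/2-q$, and (12) gives $\dim T(Z)=\sigma-q=\dim\mathcal M$.

**The minimizers.** Let $\mathcal P(Z)$ consist of the pairs $(S,L)\in\mathcal K_S(Z)\times\mathcal K_L(Z)$ with $L=X\Gamma X^T$, $\operatorname{rank}\Gamma=q-1$, and $S_{ij}>2\max_a\Gamma_{aa}$ at every tight position. Lemma 1 supplies an open set of covariances with a minimizer of this form.

Any other minimizer has $L'=X\Gamma'X^T$ and $S'=S+L'-L$, where

$$\Gamma'\succeq0,\qquad\Gamma'\mathbf1=0,\qquad\operatorname{diag}\Gamma'=\operatorname{diag}\Gamma. \tag{14}$$

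Conversely, (14) implies that $L'-L$ is a stress with $|L'_{ij}-L_{ij}|\le2\max_a\Gamma_{aa}$. So $S'\in\mathcal K_S(Z)$, and $(S',L')$ is a minimizer by (5).

The matrices in (14) are the Gram matrices of $q$ vectors that sum to zero and have lengths $\sqrt{\Gamma_{aa}}$. Since $\Gamma$ is positive definite on $\mathbf1^\perp$, this set has the same dimension as the space of stresses. This proves (a). Counting tight positions proves (c).

For (b), note that $\operatorname{rank}L'$ is the affine dimension of the corresponding polygon. Since $\ker\Gamma=\operatorname{span}(\mathbf1)$, the side lengths are positive and each is less than the sum of the others. Hence there is a strictly convex planar polygon with these side lengths, for example the one inscribed in a circle. Call its vertices $v_1,\dots,v_q$.

For $t=4,\dots,q$ in turn, rotate $v_t$ by a small angle about the line through its two neighbors, into a new orthogonal direction. The side lengths do not change. Before this step, $v_1,\dots,v_{t-1}$ span the affine hull of the polygon, so the step raises the affine dimension by exactly one. This produces every rank from $2$ to $q-1$. ∎
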